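\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}

\newcommand{\plim}{\stackrel{P}{\rightarrow}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\lam}{\lambda}
\newcommand{\sig}{\sigma}
\newcommand{\del}{\delta}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{\bf Quantile-Crossing Spectrum and Spline Autoregression:\\ An Elementary Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
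\maketitle

\begin{abstract}
The spline autoregression (SAR) estimator of Li (2024) estimates the quantile-crossing spectrum of a time series at all frequencies and over an interval of quantile levels. Li proved that it converges uniformly to the maximum entropy spectrum when the sample autocovariances are consistent, and verified their consistency through stochastic equicontinuity and a uniform law of large numbers. This paper gives a short, self-contained proof of both results. The first follows from comparing a smoothing criterion at its minimizer and at the target. The second follows from bounding the probability that a single observation falls between the true quantile and its estimate. The proof removes the original assumptions on local envelopes and on the differentiability of distribution functions, and it applies to strongly mixing processes with any mixing rate.

\bigskip
\noindent
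{\it Keywords}: autoregression, consistency, quantile-crossing spectrum, sample quantile, smoothing spline, strong mixing.
\end{abstract}

\section{Introduction}

Consider observations $y_1,\dots,y_n$ from a strictly stationary process $\{y_t: t\in\mathbb{Z}\}$. Throughout, the marginal distribution function $F$ is continuous, and the equation $F(q)=\al$ has a unique solution $q(\al)$ for each $\al\in(0,1)$. With $I(\cdot)$ denoting an indicator, the quantile-crossing process and its autocovariance function are
\[
u_t(\al):=\al-I(y_t\le q(\al)),\qquad R(\tau,\al):=\E\{u_t(\al)\,u_{t-\tau}(\al)\}.
\]
The quantile-crossing spectrum is $S(\om,\al):=\sum_\tau R(\tau,\al)\exp(-i\om\tau)$, provided the series converges absolutely. These quantities were studied in the time domain by Linton and Whang (2007), and in the frequency domain by Hagemann (2013), Dette et al.\ (2015), and Kley et al.\ (2016), among others.

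To exploit smoothness in $\al$, Li (2024) proposed the spline autoregression (SAR) estimator and established its uniform convergence in three theorems. Theorem 1 of that paper derives the convergence from the consistency of the sample autocovariances, called assumption (A0). Theorem 2 derives (A0) from four assumptions (A1)--(A4), and Theorem 3 verifies (A0) for processes with smooth distributions and summable mixing coefficients. The first proof takes limits in a closed-form solution written with a spline basis and Kronecker products. Most of the effort goes into (A0), because an estimated quantile appears inside an indicator. That part uses a Taylor expansion, a case-by-case verification of stochastic equicontinuity, the uniform law of large numbers of P\"otscher and Prucha (1994), a covariance inequality for mixing variables, and a consistency theorem for $M$-estimators.

In this paper, we prove all three theorems, the last two under weaker assumptions, without these tools. Two observations suffice. First, the SAR coefficients form a weighted smoothing spline of the level-by-level AR coefficients. The smoothing criterion tends to zero at the target, so it also tends to zero at its minimizer. Second, estimating the quantile changes $u_t(\al)$ only if the estimate is far from $q(\al)$ or $y_t$ is close to $q(\al)$. The first event is rare by consistency and the second by the continuity of $F$, regardless of the serial dependence.

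The underlying devices are classical. The comparison of criterion values is the ``basic inequality'' of penalized least squares (van de Geer 2000, Chapter 10). Bounding a difference of indicators by the indicator of a narrow band appears in Hagemann (2013, Example 3.5), and in Fernandes et al.\ (2026), who control the average of the band indicators by the ergodic theorem. L\'opez-Oriona and Vilar (2026, Theorem 7) prove an analogue of (A0) for circular time series under ergodicity and conditions on the density. Ergodicity is not among the hypotheses of Theorem 2. We instead bound the expectation of the plug-in error, as Newey and McFadden (1994, Lemma 4.3) do for independent data. Our contribution is to show that these devices yield the whole convergence result for the SAR estimator. None of the results just cited is used in the proofs.

Section 2 defines the estimator and rewrites it as a smoothing spline. Section 3 contains the three theorems, numbered as in Li (2024). Section 4 gives two extensions, and section 5 concludes. Appendix I verifies (A0), and Appendix II discusses a condition on the spline space that is implicit in the original proof.

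\section{Spline Autoregression Estimator}

Fix an order $p\ge1$ and a grid $0<\al_1<\dots<\al_L<1$ with $L\ge2$, and put $D:=[\al_1,\al_L]$. Let $\cF$ be a finite-dimensional linear space of continuously differentiable splines on $D$. The roughness of $\bff\in\cF^d$ is $J(\bff):=\int_D\|\ddot{\bff}(\al)\|^2\,d\al$. It is understood that the grid determines the splines:
\begin{enumerate}
\item[(G)] The only member of $\cF$ that vanishes at $\al_1,\dots,\al_L$ is zero.
\end{enumerate}
This adds nothing to what Li (2024) uses. The proof there inverts the matrix $\sum_\ell\bphi(\al_\ell)\bphi^T(\al_\ell)$, where $\bphi$ is the vector of basis functions of $\cF$. Its quadratic form at $\boldsymbol\theta$ is $\sum_\ell[\bphi^T(\al_\ell)\boldsymbol\theta]^2$, so it is invertible exactly when (G) holds. Appendix II shows that Theorem 1 can fail without (G).

Given an estimate $\hat q(\al)$ of $q(\al)$, let $\hat u_t(\al):=\al-I(y_t\le\hat q(\al))$ and
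\[
Q_\ell(\bb):=(n-p)^{-1}\sum_{t=p+1}^n\bigg[\hat u_t(\al_\ell)-\sum_{j=1}^p b_j\,\hat u_{t-j}(\al_\ell)\bigg]^2\qquad(\bb\in\mathbb{R}^p).
\]
Denote a minimizer of $Q_\ell$ by $\tilde\ba_\ell$ and the minimum by $\tilde\sig_\ell^2$. For smoothing parameters $\lam,\lam_\sig>0$, define
\begin{align}
\hat\ba=[\hat a_1,\dots,\hat a_p]^T&:=\operatorname*{argmin}_{\bff\in\cF^p}\bigg\{\sum_{\ell=1}^LQ_\ell(\bff(\al_\ell))+\lam J(\bff)\bigg\},\label{ahat}\\
\hat\sig^2&:=\operatorname*{argmin}_{f\in\cF}\bigg\{\sum_{\ell=1}^L[f(\al_\ell)-\tilde\sig^2_\ell]^2+\lam_\sig J(f)\bigg\}.\label{sighat}
\end{align}
Minimizers exist because both criteria are nonnegative quadratic polynomials on a finite-dimensional space. If there are several, any measurable choice will do. The SAR estimator is
\begin{equation}
\hat S(\om,\al):=\frac{\hat\sig^2(\al)}{\big|1-\sum_{j=1}^p\hat a_j(\al)\exp(-ij\om)\big|^2}.
\label{shat}
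\end{equation}

Problems (\ref{ahat}) and (\ref{sighat}) have a common form. Let $\hat\bGam_\ell$ be the symmetric matrix of the quadratic part of $Q_\ell$. Expanding $Q_\ell$ about its minimizer gives
\[
Q_\ell(\bb)=\tilde\sig_\ell^2+(\bb-\tilde\ba_\ell)^T\,\hat\bGam_\ell\,(\bb-\tilde\ba_\ell).
\]
Hence each of $\hat\ba$ and $\hat\sig^2$ minimizes a weighted smoothing criterion
\begin{equation}
C(\bff):=\sum_{\ell=1}^L[\bff(\al_\ell)-\bv_\ell]^T\,\bW_\ell\,[\bff(\al_\ell)-\bv_\ell]+\mu J(\bff)\qquad(\bff\in\cF^d),
\label{C}
\end{equation}
where $(d,\bv_\ell,\bW_\ell,\mu)$ equals $(p,\tilde\ba_\ell,\hat\bGam_\ell,\lam)$ for $\hat\ba$ and $(1,\tilde\sig_\ell^2,1,\lam_\sig)$ for $\hat\sig^2$.

\begin{pro}\label{pro:smooth}
Fix $\bff_0\in\cF^d$. Suppose that, as $n\to\infty$, each $\bv_\ell\plim\bff_0(\al_\ell)$, each $\bW_\ell$ is symmetric and converges in probability to a constant positive-definite matrix, and $0\le\mu\plim0$. Then any minimizer $\hat\bff$ of (\ref{C}) satisfies $\sup_{\al\in D}\|\hat\bff(\al)-\bff_0(\al)\|\plim0$.
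\end{pro}

\noindent
{\it Proof}. The hypotheses give $C(\bff_0)\plim0$. They also give a constant $c>0$ that, with probability tending to one, lies below all eigenvalues of $\bW_1,\dots,\bW_L$. On this event,
\begin{equation}
c\sum_{\ell=1}^L\|\hat\bff(\al_\ell)-\bv_\ell\|^2\le C(\hat\bff)\le C(\bff_0).
\label{basic}
\end{equation}
Hence $\max_\ell\|\hat\bff(\al_\ell)-\bff_0(\al_\ell)\|\plim0$. By (G), the maximum over the grid is a norm on the finite-dimensional space $\cF^d$, so it is equivalent to the supremum norm. \qed

\section{Convergence of the SAR Estimator}

Put $\bGam_p(\al):=[R(j-k,\al)]_{j,k=1}^p$ and $\bgam_p(\al):=[R(1,\al),\dots,R(p,\al)]^T$. When $\bGam_p(\al)$ is positive-definite, the mean-square prediction error
\begin{equation}
R(0,\al)-2\,\bb^T\bgam_p(\al)+\bb^T\bGam_p(\al)\,\bb
\label{mspe}
\end{equation}
has as its minimizer and minimum the Yule-Walker parameters
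\begin{equation}
\ba_p(\al):=\bGam_p^{-1}(\al)\,\bgam_p(\al),\qquad
\sig_p^2(\al):=R(0,\al)-\ba_p^T(\al)\,\bGam_p(\al)\,\ba_p(\al).
\label{yw}
\end{equation}
With $a_{p1},\dots,a_{pp}$ denoting the components of $\ba_p$, the maximum entropy spectrum of order $p$ is
\begin{equation}
S_p(\om,\al):=\frac{\sig_p^2(\al)}{\big|1-\sum_{j=1}^pa_{pj}(\al)\exp(-ij\om)\big|^2}.
\label{sp}
\end{equation}
The only stochastic assumption in the first theorem concerns the sample autocovariances $\hat R(\tau,\al):=n^{-1}\sum_{t=\tau+1}^n\hat u_t(\al)\,\hat u_{t-\tau}(\al)$:
\begin{enumerate}
\item[(A0)] $\hat R(\tau,\al)\plim R(\tau,\al)$ for each $\tau\ge0$ and each $\al\in D$.
\end{enumerate}

\begin{thm}\label{thm:main}
Suppose that (A0) holds, that $\bGam_p(\al)$ is positive-definite on $D$, that $a_{p1},\dots,a_{pp}$ and $\sig_p^2$ belong to $\cF$, and that the denominator in (\ref{sp}) has no zero in $(-\pi,\pi]\times D$. If $\lam\plim0$ and $\lam_\sig\plim0$ as $n\to\infty$, then
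\[
\sup_{(\om,\al)\in(-\pi,\pi]\times D}|\hat S(\om,\al)-S_p(\om,\al)|\plim0.
\]
\end{thm}

\noindent
{\it Proof}. Because $|\hat u_t(\al)|\le1$, assumption (A0) gives, for $0\le j,k\le p$,
\[
(n-p)^{-1}\sum_{t=p+1}^n\hat u_{t-j}(\al_\ell)\,\hat u_{t-k}(\al_\ell)=\hat R(|j-k|,\al_\ell)+O(n^{-1})\plim R(j-k,\al_\ell).
\]
Thus the coefficients of the polynomial $Q_\ell$ converge to those of (\ref{mspe}) at $\al_\ell$. Matrix inversion is continuous at $\bGam_p(\al_\ell)$, so
\begin{equation}
\hat\bGam_\ell\plim\bGam_p(\al_\ell),\qquad\tilde\ba_\ell\plim\ba_p(\al_\ell),\qquad\tilde\sig_\ell^2\plim\sig_p^2(\al_\ell).
\label{grid}
\end{equation}
Proposition \ref{pro:smooth} now yields $\hat\ba\plim\ba_p$ and $\hat\sig^2\plim\sig_p^2$ uniformly on $D$. Therefore the numerator and denominator of (\ref{shat}) converge uniformly in probability to those of (\ref{sp}). These limits are continuous on the compact set $[-\pi,\pi]\times D$, and the limiting denominator is positive there (at $\om=-\pi$ by periodicity). Hence the ratio converges uniformly as well. \qed

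\bigskip
The smoothing parameters may depend on the data and tend to zero at any rate. Li (2024) also allows $\tilde\sig_\ell^2$ in (\ref{sighat}) to be the Yule-Walker estimate, obtained by putting $\hat R$ for $R$ in (\ref{yw}). By (A0), this estimate has the same limit as in (\ref{grid}), so the proof covers it too.

We turn to sufficient conditions for (A0). Let $\tilde R(\tau,\al):=n^{-1}\sum_{t=\tau+1}^nu_t(\al)\,u_{t-\tau}(\al)$ be the sample autocovariance computed with the true quantile, and consider:
\begin{enumerate}
\item[(A1)] $\hat q(\al)\plim q(\al)$ for each $\al\in D$.
\item[(A2$'$)] $\tilde R(\tau,\al)\plim R(\tau,\al)$ for each $\tau\ge0$ and each $\al\in D$.
\end{enumerate}
Assumption (A1) is that of Li (2024). Assumption (A2) there is the weak law of large numbers for $[\al-I(y_t\le x)][\al-I(y_{t-\tau}\le x)]$ at every threshold $x$, and (A2$'$) is its special case $x=q(\al)$. Assumption (A3) there requires the same law for the local suprema and infima of these products over $x$. Assumption (A4) requires continuously differentiable marginal and diagonal bivariate distribution functions, with a positive marginal density at the quantiles. We need neither (A3) nor (A4).

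\begin{thm}\label{thm:plug}
Under (A1), assumptions (A0) and (A2\/$'$) are equivalent. In particular, (A0) follows from assumptions (A1) and (A2) of Li (2024).
\end{thm}

\noindent
{\it Proof}. See Appendix I. \qed

\bigskip
In the last theorem, as in Li (2024), $\hat q(\al)$ is a sample quantile. With $F_n$ denoting the empirical distribution function, we take this to mean only that
\begin{equation}
F_n(\hat q(\al)-)-r_n\le\al\le F_n(\hat q(\al))+r_n\quad\text{for some }r_n\plim0.
\label{sq}
\end{equation}
The order statistic of rank $\lceil n\al\rceil$ satisfies (\ref{sq}) with $r_n=0$, even in the presence of ties. Li (2024) works with an approximate zero of $\Psi_n(x):=(1-\al)F_n(x-)+\al F_n(x)-\al$, which satisfies (\ref{sq}) with $r_n=|\Psi_n(\hat q(\al))|$. Recall that $\{y_t\}$ is strongly mixing if $m_s\to0$ as $s\to\infty$, where
\[
m_s:=\sup\{|\Pr(A\cap B)-\Pr(A)\Pr(B)|:A\in\sig(y_t:t\le0),\ B\in\sig(y_t:t\ge s)\}.
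\]

\begin{thm}\label{thm:mix}
If $\{y_t\}$ is strongly mixing and $\hat q(\al)$ is a sample quantile for each $\al\in D$, then (A0) holds.
\end{thm}

\noindent
{\it Proof}. See Appendix I. \qed

\bigskip
The corresponding theorem of Li (2024) assumes in addition (A4) and $\sum_sm_s<\infty$.

\section{Extensions}

The AR-S estimator of Li (2024) replaces (\ref{ahat}) by an ordinary smoothing spline for each component of $\tilde\ba_1,\dots,\tilde\ba_L$, with its own parameter $\lam_j$. This is (\ref{C}) with $d=1$ and $\bW_\ell=1$. By (\ref{grid}) and Proposition \ref{pro:smooth}, Theorem \ref{thm:main} holds for the AR-S estimator when every $\lam_j\plim0$.

The proof also covers the SAR estimator for $m$-variate series proposed in section 6 of Li (2024), with the Frobenius norm in the penalty. Its criterion separates over the rows of the coefficient matrices, and each row minimizes a criterion (\ref{C}) with $d=mp$. Each entry of the residual covariance matrix is smoothed by (\ref{C}) with $d=1$. The arguments of Appendix I apply to cross-covariances when $(y_t,y_{t-\tau})$ is replaced by $(y_{k,t},y_{k',t-\tau})$. Consequently, under strong mixing, the spectral matrix estimate based on sample quantiles converges uniformly in probability to its Yule-Walker counterpart. The conditions parallel those of Theorem \ref{thm:main}: the covariance matrix of the $mp$ regressors is positive-definite, the entries of the Yule-Walker parameters lie in $\cF$, and the AR matrix polynomial is nonsingular on the unit circle for every $\al\in D$.

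\section{Concluding Remarks}

We have reduced the convergence of the SAR estimator to two inequalities: (\ref{basic}) for the effect of smoothing, and (\ref{flip}) below for the effect of estimating the quantile. Neither involves the serial dependence of $\{y_t\}$, which enters only through the convergence of relative frequencies of fixed events.

As in Li (2024), the order, the grid, and the spline space are fixed, so the limit is $S_p$ rather than $S$. Letting them grow with $n$ would require control of the constant $c$ and of the norm equivalence in Proposition \ref{pro:smooth}. We have not pursued this question.

\section*{Appendix I: Verification of Assumption (A0)}

\setcounter{equation}{0}
\renewcommand{\theequation}{I.\arabic{equation}}

Fix $\al\in D$ and $\tau\ge0$, and drop $\al$ from the arguments of all functions.

\bigskip
\noindent
{\it Proof of Theorem \ref{thm:plug}}. The variable $|\hat u_t-u_t|$ is 0 or 1, and it is 1 only if $y_t$ lies between $q$ and $\hat q$. Hence, for every $t$ and every $\del>0$,
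\begin{equation}
\E|\hat u_t-u_t|\le\Pr\{|\hat q-q|>\del\}+\Pr\{|y_0-q|\le\del\}.
\label{flip}
\end{equation}
Since $|u_t|\le1$ and $|\hat u_t|\le1$, we have $|\hat u_t\hat u_{t-\tau}-u_tu_{t-\tau}|\le|\hat u_t-u_t|+|\hat u_{t-\tau}-u_{t-\tau}|$. Averaging over $t$ and using (\ref{flip}) and (A1), we obtain
\[
\limsup_{n\to\infty}\,\E|\hat R(\tau)-\tilde R(\tau)|\le2\Pr\{|y_0-q|\le\del\}.
\]
The right side tends to zero with $\del$ because $F$ is continuous. Thus $\hat R(\tau)-\tilde R(\tau)\plim0$. \qed

\bigskip
\noindent
{\it Proof of Theorem \ref{thm:mix}}. For a Borel set $B\subset\mathbb{R}^2$, let $e_t:=I((y_t,y_{t-\tau})\in B)$. The definition of the mixing coefficients gives $|\Cov(e_0,e_s)|\le m_{s-\tau}$ for $s>\tau$. These covariances tend to zero, and therefore
\[
\Var\bigg(n^{-1}\sum_{t=1}^ne_t\bigg)\le\frac2n\sum_{s=0}^{n-1}|\Cov(e_0,e_s)|\to0.
\]
By Chebyshev's inequality, $n^{-1}\sum_{t=1}^n e_t\plim\E(e_0)$. This proves (A2$'$), because $u_tu_{t-\tau}$ is a function of $(y_t,y_{t-\tau})$ with at most three values, hence a linear combination of such indicators. It also proves $F_n(x)\plim F(x)$ for each $x$.

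Assumption (A1) follows by the usual monotonicity argument (cf.\ Serfling 1980, section 2.3). For $\del>0$, condition (\ref{sq}) gives
\[
\Pr\{|\hat q-q|>\del\}\le\Pr\{F_n(q+\del)\le\al+r_n\}+\Pr\{F_n(q-\del)\ge\al-r_n\}.
\]
Both terms tend to zero, since the uniqueness of $q$ implies $F(q-\del)<\al<F(q+\del)$. Theorem \ref{thm:plug} now gives (A0). \qed

\section*{Appendix II: On Condition (G)}

This appendix is not needed for the proofs above. It shows what happens when $\cF$ is not assumed to satisfy (G). Let $\cN$ be the set of members of $\cF$ that vanish on the grid, and let
\[
\cF_0:=\bigg\{f\in\cF:\int_D\ddot f(\al)\,\ddot h(\al)\,d\al=0\ \text{ for all }h\in\cN\bigg\}.
\]
Under (G), we have $\cF_0=\cF$.

\begin{pro}\label{pro:space}
The space $\cF_0$ always satisfies (G), and it contains $\hat a_1,\dots,\hat a_p$ and $\hat\sig^2$.
\end{pro}

\noindent
{\it Proof}. If $h\in\cF_0\cap\cN$, then $J(h)=0$. So $h$ is affine, and it is zero because it vanishes at $\al_1$ and $\al_L$. Next, let $f$ be one of the estimated functions and let $h\in\cN$. Replacing $f$ by $f+sh$ changes only the penalty, so $J(f+sh)$ is smallest at $s=0$. Differentiating in $s$ gives $\int_D\ddot f\,\ddot h\,d\al=0$. \qed

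\bigskip
Replacing $\cF$ by $\cF_0$ therefore secures (G) without changing the estimator. For an arbitrary $\cF$, the conclusion of Theorem \ref{thm:main} holds whenever its hypotheses do and $a_{p1},\dots,a_{pp},\sig_p^2\in\cF_0$. Conversely, a parameter function outside $\cF_0$ cannot be the uniform limit of its estimates, because $\cF_0$ is closed.

The second case does occur. Let $\{y_t\}$ be Gaussian white noise, so that $\ba_p=\mathbf{0}$ and $S_p(\om,\al)=\sig_p^2(\al)=\al(1-\al)$. Use sample quantiles, and let $\cF$ be the $(L+2)$-dimensional space of all cubic splines with knots at the grid points. Every hypothesis of Theorem \ref{thm:main} other than (G) is satisfied. A cubic spline can be given arbitrary values at its knots and arbitrary slopes at the two endpoints (de Boor 2001, Chapter IV), so some $h\in\cN$ has $\dot h(\al_L)\ne\dot h(\al_1)$. For $f=\sig_p^2$, this gives
\[
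\int_D\ddot f(\al)\,\ddot h(\al)\,d\al=-2\,[\dot h(\al_L)-\dot h(\al_1)]\ne0.
\]
Thus $\sig_p^2\notin\cF_0$, and $\hat\sig^2$ stays a positive distance from $\sig_p^2$ in the supremum norm. Meanwhile $\hat\ba\plim\mathbf{0}$ uniformly, by (\ref{grid}) and Proposition \ref{pro:smooth} applied to $\cF_0$. Hence $\hat S$ does not converge uniformly to $S_p$.

\section*{References}

{\footnotesize
\begin{description}

\item de Boor, C. (2001). {\it A Practical Guide to Splines} (Revised Edition). New York: Springer.

\item Dette, H., Hallin, M., Kley, T., and Volgushev, S. (2015). Of copulas, quantiles, ranks and spectra: An $L_1$-approach to spectral analysis. {\it Bernoulli}, 21, 781--831.

\item Fernandes, M., Henriques, V., and Mendes, E. F. (2026). Estimation risk in conditional expectiles. arXiv:2609.02673.

\item Hagemann, A. (2013). Robust spectral analysis. arXiv:1111.1965.

\item Kley, T., Volgushev, S., Dette, H., and Hallin, M. (2016). Quantile spectral processes: Asymptotic analysis and inference. {\it Bernoulli}, 22, 1770--1807.

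\item Li, T.-H. (2024). Quantile-crossing spectrum and spline autoregression estimation. arXiv:2412.02513. Numbering refers to the version dated September 3, 2025.

\item Linton, O., and Whang, Y.-J. (2007). The quantilogram: With an application to evaluating directional predictability. {\it Journal of Econometrics}, 141, 250--282.

\item L\'opez-Oriona, \'A., and Vilar, J. A. (2026). Nonlinear tests of independence for circular time series. arXiv:2612.09471.

\item Newey, W., and McFadden, D. (1994). Large sample estimation and hypothesis testing. In {\it Handbook of Econometrics}, Volume IV (R. Engle and D. McFadden, eds.), Chapter 36. Amsterdam: Elsevier.

\item P\"otscher, B., and Prucha, I. (1994). Generic uniform convergence and equicontinuity concepts for random functions. {\it Journal of Econometrics}, 60, 23--63.

\item Serfling, R. (1980). {\it Approximation Theorems of Mathematical Statistics}. New York: Wiley.

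\item van de Geer, S. (2000). {\it Empirical Processes in M-Estimation}. Cambridge, UK: Cambridge University Press.

\end{description}
}

\end{document}
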